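# The Behavior of the SPA for Factor Graphs based on Real Stable Polynomials, with or without a Positive Fixed Point

Claude

*Autonomous unpublished manuscript*

#### Abstract

The sum-product algorithm (SPA) is the usual way to evaluate the Bethe partition function of a standard normal factor graph (S-NFG). For bipartite S-NFGs based on multi-affine homogeneous real stable polynomials, Huang and Vontobel stated that the SPA converges exponentially fast, provided that it has a fixed point with positive messages.

We treat the case without such a fixed point, and we bound the number of iterations. We assume throughout that the Bethe partition function is positive and that no local function forces the value of an edge. If an S-NFG in the above class is indecomposable and has no positive fixed point, then the beliefs converge to a single configuration, whose weight is the Bethe partition function. They do so exponentially fast exactly when an explicit spectral radius is below one. If a positive fixed point exists, then the messages approach a periodic orbit exponentially fast. This orbit need not be a fixed point, so the earlier statement needs an aperiodicity condition, which we identify.

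Finally, we drop homogeneity, indecomposability, and bipartiteness, and we assume nothing about fixed points. For multi-affine real stable local polynomials, an estimate formed from running maxima of the undamped messages approximates the logarithm of the Bethe partition function within $\varepsilon$. The number of iterations is polynomial in the number of edges, in $1/\varepsilon$, and in the logarithmic ranges of the weights and the initial messages.

## I. Introduction

Many counting problems ask for the partition function $Z$ of a standard normal factor graph (S-NFG). A common substitute for $Z$ is the Bethe partition function $Z_{\mathrm B}$, defined through the minimum of the Bethe free energy function [1]. It is usually evaluated with the sum-product algorithm (SPA), although in general the SPA need not find that minimum.

For the permanent, Vontobel [2] analyzed the SPA both when the minimum is interior and when it is at a vertex, and he asked for tighter estimates of the convergence speed. Straszak and Vishnoi [3] proved $Z_{\mathrm B}\le Z$ for bipartite S-NFGs with multi-affine real stable local polynomials. For homogeneous such polynomials, Huang and Vontobel [4] showed that $Z_{\mathrm B}$ is given by a convex program. Their convergence result [4, Theorem 23] states that the SPA converges exponentially fast if it has a positive fixed point. It gives no iteration bound and does not cover the other instances.

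Other convergence results concern different models. Salez [5] treated negatively dependent local functions that are positive at the all-zero configuration, which excludes homogeneous polynomials of positive degree. Williams and Lau [6] treated weighted partial matchings, and Koehler [7] gave polynomial iteration bounds for ferromagnetic Ising models. Recent algorithms such as [8], [9] approximate $Z$ itself by other means.

This paper makes the following contributions, all under Assumption 3 below and for arbitrary positive initial messages.

1) For bipartite, homogeneous, indecomposable S-NFGs without a positive fixed point, we prove that the SPA finds the Bethe minimum, and we decide when its beliefs converge exponentially fast (Theorem 10).
2) For bipartite S-NFGs with a positive fixed point, we prove exponential convergence to a periodic orbit and decide when the messages always converge (Theorem 8). Example 9 shows that [4, Theorem 23] needs this qualification.
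3) For weighted binary contingency tables with at least three rows, at least three columns, and no forced entry, we deduce that the beliefs converge for all positive weights, exponentially fast for almost all of them (Corollary 11).
4) For all S-NFGs with multi-affine real stable local polynomials, we obtain $\log Z_{\mathrm B}$ within $\varepsilon$ from the messages of polynomially many SPA iterations, with a computable error bound (Theorem 13 and Corollary 14).

Section II defines the S-NFGs, Section III gives two-sided bounds on $Z_{\mathrm B}$, and Section IV presents the results on the SPA. The proofs are in the appendices.

### A. Basic Notations and Definitions

Logarithms are natural and $0^0\triangleq1$. Products, quotients, maxima, and inequalities of vectors are entrywise, and $\|\cdot\|$ is the maximum norm. We write $x^B\triangleq\prod_{e\in B}x_e$, $x^\beta\triangleq\prod_e x_e^{\beta_e}$, and $x(L)\triangleq\sum_{e\in L}x_e$. The open upper half-plane is $\mathcal H$. All polynomials have nonnegative coefficients.

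**Definition 1.** A polynomial is *real stable* if it has no zero with all variables in $\mathcal H$. For a multi-affine polynomial $h(x)=\sum_{B\subseteq\mathcal E}h_Bx^B$ and $x>0$, define

$$
h^\circ(x)\triangleq\sum_B h_Bx^{\mathcal E\setminus B},\qquad
\Psi_h(x)_e\triangleq\frac{h(x)|_{x_e=0}}{\partial_eh(x)},\qquad
\alpha_h(x)_e\triangleq\frac{x_e}{x_e+\Psi_h(x)_e},
$$

and $\operatorname{Cap}_\beta(h)\triangleq\inf_{x>0}h(x)/x^\beta$. The *PMF of $h$ at $x$* is the probability mass function $B\mapsto h_Bx^B/h(x)$.

The marginals of this PMF are $\alpha_h(x)$. If $h$ is real stable, then so is $h^\circ$, and

$$
\Psi_{h^\circ}(1/x)=1/\Psi_h(x),\qquad \alpha_{h^\circ}(1/x)=1-\alpha_h(x).\tag{1}
$$

## II. S-NFGs based on Real Stable Polynomials

**Definition 2.** A *stable S-NFG* $\mathsf N$ is a finite graph without self-loops, with an edge set $\mathcal E$ of size $m\ge1$. Each node $v$ carries a multi-affine real stable polynomial $h_v$ in the variables of its incident edges, whose coefficients are the values of the local function. We call $\mathsf N$ *homogeneous* if every $h_v$ is homogeneous.

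Except in Corollary 14, the graph is bipartite, and we use the following objects.

1) The polynomials $p$ and $q$ are the products of the $h_v$ on the left and on the right, respectively.
2) A configuration $B\subseteq\mathcal E$ has weight $g(B)\triangleq p_Bq_B$ and is *valid* if $g(B)>0$. The partition function is $Z\triangleq\sum_Bg(B)$.
3) We put $r\triangleq\max\{\deg p,\deg q\}\le m$.
4) The number $\kappa\ge1$ is the largest ratio $p_B/p_{B'}$ or $q_B/q_{B'}$ of nonzero coefficients with $|B\triangle B'|\le2$.

By [3, Theorem 3.1], on any graph the Bethe partition function equals

$$
Z_{\mathrm B}=\max_{\beta\in[0,1]^{\mathcal E}}\ \beta^\beta(1-\beta)^{1-\beta}\prod_v\operatorname{Cap}_\beta(h_v),\tag{2}
$$

where each capacity uses the entries of $\beta$ at the node in question. A capacity is positive exactly when these entries lie in the convex hull of the support of $h_v$. The maximizers in (2) are the edge beliefs that minimize the Bethe free energy function.

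**Assumption 3.** We have $Z_{\mathrm B}>0$, and every edge takes both values in the support of each incident local function.

The first condition follows from $Z>0$. The second keeps the SPA message ratios positive and finite. It can be arranged by substituting forced values, which preserves stability, homogeneity, $Z$, and $Z_{\mathrm B}$.

If $\mathsf N$ is homogeneous, then $\deg p+\deg q^\circ=m$, and the supports of $p$ and $q^\circ$ are the sets of bases of two matroids [10, Corollary 3.4]. We denote their rank functions by $\operatorname{rk}_p$ and $\operatorname{rk}_{q^\circ}$.

**Definition 4.** Let $\mathsf N$ be homogeneous.

1) It is *indecomposable* if $\operatorname{rk}_p(H)+\operatorname{rk}_{q^\circ}(H)>|H|$ whenever $\emptyset\ne H\subsetneq\mathcal E$.
2) For a valid $B$, define matrices with rows $e\in B$ and columns $f\in B^c\triangleq\mathcal E\setminus B$ by
$$P_{ef}\triangleq p_{B-e+f}/p_B,\qquad Q_{ef}\triangleq q_{B-e+f}/q_B.$$
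Let $\rho(B)$ be the common spectral radius of $M\triangleq Q^{\mathsf T}P$ and $M'\triangleq QP^{\mathsf T}$.

**Example 5** ([4, Example 5]). Let $\theta$ be a positive $n_1\times n_2$ matrix, with one edge per cell. Row $i$ and column $j$ carry the elementary symmetric polynomials of degrees $r_i$ and $c_j$ in their variables $\sqrt{\theta_{ij}}\,x_{ij}$. Then $Z$ is the weighted number of binary contingency tables with these marginals. Here $r=\sum_ir_i$ and $\kappa^2\le\max\theta/\min\theta$. The case $r_i=c_j=1$ gives the permanent.

## III. Two-Sided Bounds on the Bethe Partition Function

For $x,z>0$, define

$$
W(x,z)\triangleq\frac{p(x)\,q^\circ(z)}{\prod_e(x_e+z_e)}.
$$

This is $\exp(-F_{\mathrm B,\#}(x,1/z))$, where $F_{\mathrm B,\#}$ is the pseudo-dual function in [4, Lemma 20]. The next result bounds its error through the beliefs alone, however large or small the messages are.

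**Proposition 6.** Let $0\le\eta\le1/(12r)$ and $x,z>0$. Put $\pi\triangleq x/(x+z)$, $\alpha\triangleq\alpha_p(x)$, and $\gamma\triangleq\alpha_{q^\circ}(z)$. Suppose that

$$
\alpha\le\pi\bigl(1+\eta(1-\pi)\bigr),\qquad\gamma\le(1-\pi)(1+\eta/m),\tag{3}
$$
$$
\alpha(\mathcal E)+\gamma(\mathcal E)\ge m-3r\eta.\tag{4}
$$

Then $-5r\eta\le\log W(x,z)-\log Z_{\mathrm B}\le24r^2\eta$.

*Proof.* See Appendix B. ∎

## IV. Behavior of the Sum-Product Algorithm

**Definition 7.** Given $x_0>0$, the SPA computes, for $t\ge1$,

$$
z_t=\Psi_p(x_{t-1}),\qquad x_t=\Psi_{q^\circ}(z_t).
$$

The edge beliefs are $\beta_t\triangleq x_{t-1}/(x_{t-1}+z_t)$. Let $T\triangleq\Psi_{q^\circ}\circ\Psi_p$. A *positive fixed point* is a vector $x>0$ with $T(x)=x$.

These are the rules of [4, Lemma 18], with $x_t=\overleftarrow{V}_t$ and $z_t=1/\overrightarrow{V}_t$. Iterations are counted in exact arithmetic.

### A. The Limit of the Messages and the Beliefs

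In this subsection, implicit constants may depend on $\mathsf N$ and $x_0$.

Given a positive fixed point, let $J$ be the Jacobian there of $\log T(x)$ with respect to $\log x$. It is nonnegative, with row sums at most one (see Lemma 16). Let $d$ be the least common multiple of the periods of its irreducible stochastic principal submatrices, with $d=1$ if there are none.

**Theorem 8.** Let $\mathsf N$ be a bipartite stable S-NFG that satisfies Assumption 3 and has a positive fixed point.

1) For every $x_0>0$, the sequence $x_t$ approaches a positive $d$-periodic sequence exponentially fast.
2) The sequence $x_t$ converges for every $x_0>0$ if and only if $d=1$. In that case $W(x_t,z_t)\to Z_{\mathrm B}$ exponentially fast.

*Proof.* See Appendix C. ∎

**Example 9.** In Example 5, take a $2\times4$ table with $r_i=2$, $c_j=1$, $\theta_{1j}=4$, and $\theta_{2j}=1$. Write $(a,b)$ for the vector equal to $a$ on the first row and $b$ on the second. Then $\Psi_p(a,b)=(a,b)$ and $\Psi_{q^\circ}(a,b)=(2b,a/2)$. Thus $(2,1)$ is a positive fixed point, and Proposition 6 with $\eta=0$ gives $Z_{\mathrm B}=36$.

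From $x_0=(1,1)$, however, the messages alternate between $(2,1/2)$ and $(1,1)$, and $W(x_t,z_t)=256/9$ for every $t\ge1$. So the hypothesis of [4, Theorem 23] alone does not imply convergence.

We turn to the case left out in [4]. For the permanent, the distinction between interior and vertex minima by a spectral radius is due to Vontobel [2].

**Theorem 10.** Let $\mathsf N$ be a bipartite, homogeneous, indecomposable stable S-NFG that satisfies Assumption 3 and has no positive fixed point. Then exactly one valid configuration $B$ has $\rho(B)\le1$, and $Z_{\mathrm B}=g(B)$. For every $x_0>0$,

$$
\beta_t\to\mathbf 1_B,\qquad W(x_t,z_t)\to Z_{\mathrm B}.
$$

If $\rho(B)<1$, both errors are $O(\rho(B)^{2t})$. If $\rho(B)=1$, then $\|\beta_t-\mathbf 1_B\|\ge c/t^2$ for some $c>0$.

*Proof.* See Appendix D. ∎

The case $\rho(B)=1$ occurs for the permanent of the $3\times3$ matrix with diagonal entries $2$ and other entries $1$. From $x_0=1$, the ratio of a diagonal message to an off-diagonal message grows by $\sqrt2$ per iteration.

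**Corollary 11.** In Example 5, let $n_1,n_2\ge3$, and suppose that each cell takes both values among the valid tables. For all $\theta>0$ and $x_0>0$, the beliefs converge to a minimizer of the Bethe free energy function, and $W(x_t,z_t)\to Z_{\mathrm B}$. Both converge exponentially fast for all $\theta$ outside a set of Lebesgue measure zero.

*Proof.* See Appendix E. ∎

### B. A Polynomial Bound on the Number of Iterations

Example 9 shows that $W(x_t,z_t)$ can stay away from $Z_{\mathrm B}$. We therefore evaluate $W$ at discounted maxima of the messages. These maxima are not fed back, so the iteration is unchanged. Forming maxima of rescaled iterates is a standard device for monotone homogeneous maps; see [11] for background.

**Definition 12.** Let $t\ge1$, $j\in\{0,\lfloor t/2\rfloor\}$, $\eta\ge0$, and $\omega\triangleq1+\eta$. The pair $(j,\eta)$ is *admissible* if

$$
x_j\le\max_{j<s\le t}\ \omega^{s-j}\max\Bigl\{x_s,\frac\eta m z_s\Bigr\}\tag{5}
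$$

and if (5) also holds with all messages replaced by their reciprocals. Choose an admissible pair with the least $\eta$, and call this value $\eta_t$. For that pair, define

$$
X\triangleq\max_{j\le s\le t}\omega^{s-t}x_s,\qquad
Y\triangleq\max_{j<s\le t}\omega^{s-t}z_s,\qquad
\hat Z_t\triangleq W(X,Y).
$$

The right-hand side of (5) is continuous, increasing, and unbounded in $\eta$. Hence $\eta_t$ exists and can be found from the messages by bisection.

**Theorem 13.** Let $\mathsf N$ be a bipartite stable S-NFG that satisfies Assumption 3. Let $x_0>0$ and $\Lambda\triangleq\max\{\|x_0\|,\|1/x_0\|\}$.

1) If $\eta_t\le1/(12r)$, then $|\log\hat Z_t-\log Z_{\mathrm B}|\le24r^2\eta_t$.
2) Whenever the right-hand side below is at most one,
$$
\eta_t\le\frac{10r\log(128\kappa m^3t)+4\log\Lambda}{t}.\tag{6}
$$
3) If a positive fixed point exists, then $\eta_t\to0$ exponentially fast, whatever the value of $d$.

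In particular, there is an absolute constant $C$ such that, for $0<\varepsilon\le1$, we have $|\log\hat Z_t-\log Z_{\mathrm B}|\le\varepsilon$ for all

$$
t\ge\frac C\varepsilon\Bigl(r^3\log\frac{2\kappa m}\varepsilon+r^2\log\Lambda\Bigr).
$$

*Proof.* See Appendix F. ∎

**Corollary 14.** Let $\mathsf N$ be any stable S-NFG, bipartite or not, that satisfies Assumption 3. Then $2t$ rounds of the SPA with parallel updates on $\mathsf N$ give the messages of $t$ iterations on its bipartite double cover $\tilde{\mathsf N}$, and $Z_{\mathrm B}(\tilde{\mathsf N})=Z_{\mathrm B}(\mathsf N)^2$. Hence Theorem 13, with the parameters of $\tilde{\mathsf N}$, holds for the estimate $\hat Z_t^{1/2}$ of $Z_{\mathrm B}(\mathsf N)$.

*Proof.* See Appendix G. ∎

These two results concern $\hat Z_t$. Outside the cases of Section IV-A, we do not claim that the beliefs $\beta_t$ converge.

**Example 15.** The dependence of the error bound on $t$ is optimal for $\hat Z_t$, up to the logarithm. Take the $2\times2$ permanent with diagonal entries $\tau=\exp(1/t)$, other entries $1$, and $x_0=1$. Listing diagonal and off-diagonal values, we have $x_s=(\tau^s,\tau^{-s})$ and $z_s=(\tau^{1/2-s},\tau^{s-1/2})$. For large $t$, this gives $\eta_t=\tau-1$, $X=x_t$, and $Y=z_t$. Since $Z_{\mathrm B}=\tau^2$,

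$$
\log Z_{\mathrm B}-\log\hat Z_t=\frac2t-2\log\frac{1+\mathrm e^2\tau^{1/2}}{1+\mathrm e^2\tau^{-1/2}}\sim\frac{2}{(1+\mathrm e^2)\,t},
$$

while $m$, $r$, $\kappa$, and $\Lambda$ remain bounded.

## Appendix A: Real Stable Polynomials

We use the following known facts about a real stable polynomial $h$ with nonnegative coefficients.

- Its nonzero partial derivatives are real stable, and $\operatorname{Im}(\partial_eh/h)\le0$ when all variables are in $\mathcal H$.
- The function $\log h$ is concave on the positive orthant (see [4, Lemma 29]).
- Homogenization and polarization preserve its stability [12, Section 4].

In particular, let $h$ be multi-affine of degree $k$, and let $D$ be a set of $k$ *dummy* variables. Then

$$
\hat h(x)\triangleq\sum_{B\subseteq\mathcal E}\ \sum_{D'\subseteq D:\,|D'|=k-|B|}\binom k{|D'|}^{-1}h_B\,x^{B\cup D'}\tag{7}
$$

is multi-affine, homogeneous, and real stable. It equals $h$ when the dummies are set to one, and its support is the set of bases of a matroid [10].

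We also recall that a real rational function $\phi$ with $\operatorname{Im}\phi\ge0$ on $\mathcal H$ has the form

$$
\phi(\tau)=c+c'\tau-\sum_i\frac{c_i}{\tau+\tau_i},\qquad c'\ge0,\quad c_i>0,\quad c,\tau_i\in\mathbb R.\tag{8}
$$

The next lemma is essentially known. See [4, Lemma 46] and [5, Lemma 1] for monotonicity, and [13] for concavity.

**Lemma 16.** Let $h\in\{p,q,p^\circ,q^\circ\}$.

1) The map $\Psi_h$ is nondecreasing and concave on the positive orthant, and $\Psi_h(cx)\ge c\Psi_h(x)$ for $0<c\le1$.
2) The sum $\sum_e\alpha_h(x)_e$ is nondecreasing in $x$.
3) If $h$ is homogeneous, then $\Psi_h$ is homogeneous of degree one and maps $\mathcal H^{\mathcal E}$ into itself.

*Proof.* Fix $e\in\mathcal E$ and write $\hat h=(\partial_e\hat h)(x_e+\psi)$. The function $\psi$ is homogeneous of degree one and does not depend on $x_e$. Stability forces $\operatorname{Im}\psi\ge0$ when all variables are in $\mathcal H$.

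For positive $x$ and $y$, the function $\tau\mapsto\psi(x+\tau y)$ therefore has the form (8), with no pole on $[0,\infty)$. It is concave there, so

$$
0<\psi(y)=\lim_{\tau\to\infty}\psi(x+\tau y)/\tau\le\langle\nabla\psi(x),y\rangle.
$$

Equality holds at $y=x$. Hence $\psi$ is an infimum of linear functions with nonnegative coefficients. Setting the dummies to one proves Item 1.

Under the PMF of $h$ at $x$, the derivative of $\sum_e\alpha_h(x)_e$ with respect to $\log x_f$ is $\operatorname{Cov}(|B|,\mathbf 1_{f\in B})$. This is also the derivative of $\alpha_h(cx)_f$ at $c=1$, which is nonnegative by Item 1. This proves Item 2.

For Item 3, each entry of $\Psi_h$ is homogeneous of degree one, hence nonconstant, and has nonnegative imaginary part on $\mathcal H^{\mathcal E}$. The open mapping theorem makes that part positive. ∎

The following is the productization theorem of Gurvits and Leake [14, Theorem 6.2]. They state it when the degree equals the number of variables, so we include a proof.

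**Lemma 17.** Let $f$ be homogeneous of degree $r$ and real stable, with $f(\mathbf 1)=1$. For each $y>0$, there is a row-stochastic matrix $A$ with $r$ rows and column sums $\nabla f(\mathbf 1)$ such that $f(y)=\prod_i(Ay)_i$.

*Proof.* Write $f(y+\tau\mathbf 1)=\prod_{i=1}^r(\tau+\lambda_i)$, where $\lambda_i>0$. By (8),

$$
R_e(\tau)\triangleq\frac{\partial_ef}{f}(y+\tau\mathbf 1)=\sum_i\frac{A_{ie}}{\tau+\lambda_i},\qquad A_{ie}\ge0,
$$

where residues are shared equally among repeated roots. Letting $\tau\to\infty$ gives the column sums. The identity $\sum_eR_e=\sum_i1/(\tau+\lambda_i)$ gives the row sums. Taking residues in Euler's identity $\sum_e(y_e+\tau)R_e=r$ gives $(Ay)_i=\lambda_i$. ∎

Finally, let $\mathsf N^\circ$ be obtained by replacing every $h_v$ by $h_v^\circ$. It satisfies Assumption 3 and has the same $m$ and $\kappa$. By (1), its SPA messages from the initial vector $1/x_0$ are $1/x_t$ and $1/z_t$.

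## Appendix B: Proof of Proposition 6

We use a variant of the dual formulation in [4, Theorem 14]. For $\beta\in[0,1]^{\mathcal E}$, let

$$
\Phi(\beta)\triangleq\inf_{u>0}\frac{p(\beta u)\,q^\circ((1-\beta)u)}{u^{\mathcal E}}.
$$

*Upper bound on $Z_{\mathrm B}$.* Let $\beta$ attain (2), so that $\beta(\mathcal E)\le r$. Note that $\operatorname{Cap}_\beta(q)=\operatorname{Cap}_{1-\beta}(q^\circ)$. Evaluating the capacities at $\beta u$ and $(1-\beta)u$, with limits at zero entries, gives $Z_{\mathrm B}\le\Phi(\beta)$. With $u=x+z$, we obtain

$$
\log\frac{Z_{\mathrm B}}{W(x,z)}\overset{(a)}\le\sum_e\Bigl(\frac{\beta_e\alpha_e}{\pi_e}+\frac{(1-\beta_e)\gamma_e}{1-\pi_e}-\alpha_e-\gamma_e\Bigr)\overset{(b)}\le r\eta+\eta+3r\eta\le5r\eta,
$$

where step (a) uses the concavity of $\log p$ and $\log q^\circ$, and step (b) uses (3) and (4).

*Lower bound on $Z_{\mathrm B}$.* By maximum-entropy duality, $\log\Phi(\pi)$ is the maximum of

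$$
H(B,B')+\mathbb E\log\bigl(p_B\,q^\circ_{B'}\,\pi^B(1-\pi)^{B'}\bigr)
$$

over random pairs with $\mathbb E(\mathbf 1_B+\mathbf 1_{B'})=\mathbf 1$, where $H$ denotes entropy. Put $\beta'=\mathbb E\mathbf 1_B$ for an optimal pair. Subadditivity of entropy and the same duality for each capacity give

$$
\Phi(\pi)\le\pi^{\beta'}(1-\pi)^{1-\beta'}\operatorname{Cap}_{\beta'}(p)\operatorname{Cap}_{\beta'}(q)\le Z_{\mathrm B},
$$

where the last step is Gibbs' inequality. It remains to bound $\Phi(\pi)$ from below, which we do by adapting the method of [14].

Let $G\triangleq\alpha+\gamma-1$. By (1) and (3), $\pi(\mathcal E)\le(1-\gamma)(\mathcal E)+\eta\le r+\eta$ and $G\le\eta\pi+\eta/m$. So the positive entries of $G$ sum to at most $3r\eta$. By (4), the absolute values of its negative entries sum to at most $\epsilon\triangleq6r\eta\le1/2$.

Put $f_1(y)\triangleq p(xy)/p(x)$ and $f_2(y)\triangleq q(y/z)/q(1/z)$. Then

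$$
\Phi(\pi)=W(x,z)\inf_{y>0}f_1(y)f_2(1/y).
$$

Homogenize $f_1$ and $f_2$ to degree $r$ with an extra variable $y_0$, evaluated at one. For fixed $y$, Lemma 17 gives matrices $A$ and $A'$ for $f_1(y)$ and $f_2(1/y)$. Their column sums $c$ and $c'$ satisfy $c-c'=G$ on $\mathcal E$ and $c_0-c_0'=-G(\mathcal E)$. Hence $c(L)-c'(L)\le\epsilon$ for every $L\subseteq\mathcal E\cup\{0\}$.

Consider the network with arcs

$$
\text{source}\to i\to e\to k\to\text{sink}
$$

of capacities $1-\epsilon$, $A_{ie}$, $A'_{ke}$, and $1-\epsilon$. Take a cut whose source side meets the three inner layers in $I$, $L$, and $K$. Its outer arcs contribute $(1-\epsilon)(r-|I|+|K|)$. Its inner arcs contribute at least

$$
\max\bigl\{0,\ |I|-c(L)+c'(L)-|K|\bigr\}\ge(1-\epsilon)(|I|-|K|),
$$

because $|I|-|K|$ is an integer. So there is a flow of value $(1-\epsilon)r$.

This flow gives row-stochastic matrices $F\le A/(1-\epsilon)$ and $F'\le A'/(1-\epsilon)$ with the same column sums $c''$. The inequality of arithmetic and geometric means yields $f_1(y)\ge(1-\epsilon)^ry^{c''}$ and $f_2(1/y)\ge(1-\epsilon)^ry^{-c''}$. Therefore

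$$
Z_{\mathrm B}\ge(1-\epsilon)^{2r}W(x,z)\ge\exp(-24r^2\eta)\,W(x,z).\qquad\blacksquare
$$

## Appendix C: Proof of Theorem 8

Periodic limits of this kind are familiar for convex monotone homogeneous maps [15]. Here they follow from two tangent inequalities.

Let $x^*$ be the fixed point and $\xi_t\triangleq x_t/x^*$. By Lemma 16, the map $T$ is concave. So is the corresponding map of $\mathsf N^\circ$, which has the same matrix $J$ at $1/x^*$. Hence

$$
\xi_{t+1}-1\le J(\xi_t-1),\qquad 1/\xi_{t+1}-1\le J(1/\xi_t-1).\tag{9}
$$

Let $\beta$ be the beliefs at $x^*$, and let $w\triangleq\beta(1-\beta)$. The matrix $J$ is the product of the logarithmic Jacobians of the two half-steps. Each factor is substochastic, has zero diagonal, and has off-diagonal entries

$$
-\operatorname{Cov}(\mathbf 1_{e\in B},\mathbf 1_{f\in B})/w_e\tag{10}
$$

under the relevant PMF. Both factors are thus reversible with respect to $w$, and $w^{\mathsf T}J\le w^{\mathsf T}$.

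Sum this inequality over the columns of a stochastic principal submatrix. It follows that those columns vanish in all other rows. So $J$ is block diagonal, with irreducible stochastic blocks and possibly one block of spectral radius below one. On the latter, (9) gives $\xi_t\to1$ exponentially fast.

Let $K$ be a cyclic class of a stochastic block. The restriction of $J^d$ to $K$ is stochastic and primitive. By (9), along steps of length $d$, the maximum of $\xi_t$ on $K$ cannot increase and the minimum cannot decrease. Some power of the restriction has all entries at least $\delta>0$. Over the corresponding number of steps, the maximum falls by at least $\delta$ times the difference between maximum and minimum. This proves Item 1.

If $d=1$, the limit is a positive fixed point. There $W=Z_{\mathrm B}$ by Proposition 6 with $\eta=0$, and the rate follows because $W$ is smooth.

If $d>1$, take $\xi_0=2$ on one cyclic class of a periodic block and $\xi_0=1$ elsewhere. The two bounds in (9) then coincide, and the value $2$ moves through the cyclic classes forever. ∎

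## Appendix D: Proof of Theorem 10

We first linearize the SPA near a valid configuration. We then find $B$ from an eigenvector of $T$, and finally treat the cases $\rho(B)<1$ and $\rho(B)=1$.

For a valid $B$, write $x=(1/b,a)$, where $b\triangleq1/x|_B$ and $a\triangleq x|_{B^c}$.

**Lemma 18.** Let $z=\Psi_p(x)$ and $T(x)=(1/b',a')$. Then

$$
z|_B\le Pa,\qquad 1/z|_{B^c}\le P^{\mathsf T}b,\qquad a'\le Ma,\qquad b'\le M'b.\tag{11}
$$

When $\|a\|\|b\|$ is bounded, all four inequalities are entrywise equalities up to a factor $1+O(\|a\|\|b\|)$. Moreover, $\alpha_p(x)=\mathbf 1_B+O(\|a\|\|b\|)$, and both $W(x,z)$ and $W(T(x),z)$ equal $g(B)+O(\|a\|\|b\|)$.

*Proof.* By monotonicity, scaling $x|_B$ to infinity gives the first inequality, and scaling $a$ to zero gives the second. Conversely, keep only the monomials of the sets $B-e+f$ in the numerators of $z_e$ and $1/z_f$. This shows that the two inequalities lose at most the factor

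$$
p(x)/(p_Bx^B)=1+O(\|a\|\|b\|).
$$

The same argument for $q^\circ$ and its base $B^c$ gives the claims about $a'$ and $b'$. Substitution into $\alpha_p$ and $W$ gives the rest. ∎

*Step 1: some valid $B$ has $\rho(B)\le1$.* A nondecreasing self-map of the open orthant that is homogeneous of degree one extends continuously to the closed orthant [16]. We extend $\Psi_p$, $\Psi_{q^\circ}$, and $T$ in this way.

For $\delta>0$, Brouwer's theorem gives a positive $x$ in the probability simplex with $T(x)+\delta\mathbf 1=\lambda_\delta x$. With $z=\Psi_p(x)$, homogeneity gives

$$
\sum_e\Bigl(\frac{x_e}{x_e+z_e}+\frac{z_e}{z_e+T(x)_e}\Bigr)=\deg p+\deg q^\circ=m.\tag{12}
$$

This excludes $T(x)<x$, so $\lambda_\delta>1$. Letting $\delta\to0$ along a subsequence, we obtain a nonzero $x\ge0$ and $\lambda\ge1$ with $T(x)=\lambda x$.

Let $A$ and $A'$ be the supports of $x$ and $z=\Psi_p(x)$. Put $U\triangleq A\cap A'$ and $H\triangleq A\cup A'$. As $\epsilon\downarrow0$, the PMF of $p$ at $x+\epsilon\mathbf 1$ tends to a PMF whose support consists of all bases meeting $A$ in $\operatorname{rk}_p(A)$ elements. Its marginals on $H$ are $x_e/(x_e+z_e)$. Hence the elements of $A\setminus U$ lie in every basis of $A$, and $A$ spans $A'\setminus A$. Therefore

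$$
\operatorname{rk}_p(U)=\sum_{e\in U}\frac{x_e}{x_e+z_e},\qquad\operatorname{rk}_p(H)=\operatorname{rk}_p(A)=|A\setminus U|+\operatorname{rk}_p(U).
$$

In the same way,

$$
\operatorname{rk}_{q^\circ}(U)=\sum_{e\in U}\frac{z_e}{z_e+\lambda x_e},\qquad\operatorname{rk}_{q^\circ}(H)=\operatorname{rk}_{q^\circ}(A')=|A'\setminus U|+\operatorname{rk}_{q^\circ}(U).
$$

So the two ranks of $U$ sum to at most $|U|$, and those of $H$ sum to at most $|H|$. Indecomposability gives $H=\mathcal E$ and $U\in\{\emptyset,\mathcal E\}$.

If $U=\mathcal E$, then (12) forces $\lambda=1$, which gives a positive fixed point. Hence $U=\emptyset$, and the rank identities show that $B\triangleq A$ is valid. Letting $a\to0$ in Lemma 18 gives $M'b=b/\lambda$ with $b>0$. Thus $\rho\triangleq\rho(B)=1/\lambda\le1$.

*Step 2: $Z_{\mathrm B}=g(B)$.* Draw an arc $e\to f$ when $P_{ef}>0$, and an arc $f\to e$ when $Q_{ef}>0$. If a set $H$ contains all predecessors of its elements, then $\operatorname{rk}_p(H)=|H\cap B|$ and $\operatorname{rk}_{q^\circ}(H)=|H\setminus B|$. By indecomposability, the digraph is strongly connected. So $M$ and $M'$ are irreducible, and they have positive right Perron vectors $u$ and $v$.

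Take $x=(\sigma/v,u)$ and $z=\Psi_p(x)$, and let $\sigma\to\infty$. In Proposition 6 we have $\alpha=\pi$. On $B$, (11) gives $T(x)\ge x$, so $\gamma\le1-\pi$. On $B^c$, we have $\pi\to0$ and $\gamma\le1$. Hence (3) holds with $\eta\to0$, and (4) holds by (12). Since $W(x,z)\to g(B)$, the claim follows.

*Step 3: the case $\rho<1$.* Write $x_t=(1/b_t,a_t)$. By (11), there is a constant $C_0$ with

$$
a_t\le C_0\rho^tu,\qquad b_t\le C_0\rho^tv.\tag{13}
$$

Lemma 18 now gives the stated rates.

*Step 4: the case $\rho=1$.* The bounds (13) still hold. By Lemma 18, there is a constant $C_1$ such that, for all $\sigma\ge1$,

$$
T(\sigma/v,\,C_0u)|_B\le(\sigma+C_1)/v,\qquad T\bigl(1/(C_0v),\,u/\sigma\bigr)\big|_{B^c}\ge u/(\sigma+C_1).
$$

Monotonicity and induction give, for a suitable $\sigma_0\ge1$,

$$
a_t\ge u/(\sigma_0+C_1t),\qquad b_t\ge v/(\sigma_0+C_1t).\tag{14}
$$

By Lemma 18, the odds $x_{t-1}/z_t$ on $B^c$ are at least a constant times $t^{-2}$. This is the stated lower bound.

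For convergence, it suffices to show that $a_t\to0$ or $b_t\to0$. We claim that

$$
a_t\not\to0\quad\Longrightarrow\quad T(1/v,u)|_{B^c}=u.\tag{15}
$$

Let $u'>0$ be a left Perron vector of $M$, and define

$$
\ell(\sigma,a)\triangleq\bigl\langle u',\,Ma-T(\sigma/v,a)|_{B^c}\bigr\rangle\ge0.
$$

For $a>0$ and $\sigma\in\mathcal H$, every sufficiently small positive rotation moves $(\sigma/v,a)$ into $\mathcal H^{\mathcal E}$. By Lemma 16, each entry of $T(\sigma/v,a)$ thus has the form (8) as a function of $\sigma$. It has no positive pole, and $\ell(\sigma,a)\to0$ as $\sigma\to\infty$. So $\ell(\sigma,a)=\sum_ic_i/(\sigma+\tau_i)$ with $c_i,\tau_i\ge0$. In particular, $\sigma\ell(\sigma,a)$ is nondecreasing in $\sigma>0$.

Suppose that $a_t\not\to0$. Then $L_t\triangleq\langle u',a_t\rangle$ is nonincreasing with a positive limit, and the nonnegative vectors $Ma_t-a_{t+1}$ tend to zero. The averages $\bar a_t\triangleq t^{-1}\sum_{s=t}^{2t-1}a_s$ therefore satisfy $M\bar a_t-\bar a_t\to0$. By irreducibility, $\bar a_t\to cu$ for some $c>0$.

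Let $\sigma_t\triangleq\sigma_0+2C_1t$. From (14) and the monotonicity and concavity of $T$, we get

$$
T(\sigma_t/v,\bar a_t)\ge T\Bigl(\frac1t\sum_{s=t}^{2t-1}x_s\Bigr)\ge\frac1t\sum_{s=t}^{2t-1}x_{s+1}.
$$

Taking $C_1>0$, we conclude that for large $t$,

$$
c\,\ell(c,\bar a_t)\le\sigma_t\,\ell(\sigma_t,\bar a_t)\le\frac{\sigma_t}t(L_t-L_{2t})\to0.
$$

Hence $\ell(c,cu)=0$. Together with (11) and homogeneity, this proves (15).

The same argument for $\mathsf N^\circ$ and $B^c$ interchanges $(a,M,u)$ with $(b,M',v)$. It shows that $b_t\not\to0$ implies $T(1/v,u)|_B=1/v$. If neither sequence tended to zero, then $(1/v,u)$ would be a positive fixed point, a contradiction.

Steps 2–4 apply to every valid $B$ with $\rho(B)\le1$ and show that $\beta_t\to\mathbf 1_B$. So $B$ is unique. ∎

## Appendix E: Proof of Corollary 11

Assumption 3 holds, and the average $\beta$ of the valid tables lies in $(0,1)^{\mathcal E}$. For $H\subseteq\mathcal E$,

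$$
\operatorname{rk}_p(H)=\sum_i\min\{r_i,|H\cap\text{row }i|\}\ge\beta(H),
$$

with equality only if $H$ is a union of rows. Likewise $\operatorname{rk}_{q^\circ}(H)\ge|H|-\beta(H)$, with equality only if $H$ is a union of columns. So $\mathsf N$ is indecomposable.

Suppose that a positive fixed point exists. By Newton's inequalities, (10) is positive for two cells in one row in the left half-step, and for two cells in one column in the right half-step. Thus $J_{(i,j),(i',j')}>0$ whenever $i\ne i'$ and $j\ne j'$. Since $n_1,n_2\ge3$, we get $J^2>0$ and $d=1$. Theorem 8 applies, and the limiting beliefs are optimal by [4, Theorem 22].

Otherwise Theorem 10 applies. For each valid $B$, multiplying $\theta|_{B^c}$ by $c$ multiplies $\rho(B)$ by $c$. So the weights with $\rho(B)=1$ for some valid $B$ form a null set. ∎

## Appendix F: Proof of Theorem 13

The main step is to show that $x_t$ and $z_t$ cannot both be very small on the same edge. We compare the SPA with a slightly expanding copy of it whose messages are clipped to an interval.

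**Lemma 19.** Let $t\ge1$ and $\nu\triangleq1/(128\kappa m^3t)$. Then all entries of $\max\{x_t,z_t\}$ and of $\max\{1/x_t,1/z_t\}$ are at least $\nu^{2r+2}/(\mathrm e\Lambda)$.

*Proof.* We prove the first bound using only $\min\{\deg p,\deg q^\circ\}\le r$. This also holds for $\mathsf N^\circ$ with the same $r$, so the second bound follows.

Put $\zeta\triangleq1/(2t)$ and $\lambda\triangleq1+\zeta$. Choose $\delta\in(0,1)$ below all entries of $x_s$ and $z_s$ for $s\le t$. Write $[y]\triangleq\min\{1,\max\{\delta,y\}\}$. By Brouwer's theorem, there are $a,b\in[\delta,1]^{\mathcal E}$ with

$$
b=[\lambda\Psi_p(a)],\qquad a=[\lambda\Psi_{q^\circ}(b)].
$$

We have $x_0\ge a/\Lambda$. Lemma 16 and the choice of $\delta$ give, by induction on $s\le t$,

$$
z_s\ge\lambda^{1-2s}b/\Lambda,\qquad x_s\ge\lambda^{-2s}a/\Lambda.
$$

Since $\lambda^{2t}\le\mathrm e$, it suffices to prove $\sigma\triangleq\max\{a,b\}\ge\nu^{2r+2}$.

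Let $\pi\triangleq a/(a+b)$, $w\triangleq\pi(1-\pi)$, $\alpha\triangleq\alpha_p(a)$, and $\gamma\triangleq\alpha_{q^\circ}(b)$. If $\sigma_f<1$, then $\Psi_p(a)_f\le b_f/\lambda$ and $\Psi_{q^\circ}(b)_f\le a_f/\lambda$. Hence

$$
\alpha_f\ge\pi_f+\zeta w_f/2,\qquad\gamma_f\ge1-\pi_f+\zeta w_f/2.\tag{16}
$$

Homogenize $p$ and $q^\circ$ as in (7), and give $a$, $b$, and $\sigma$ the value one on the dummies. Each ground set has at most $2m$ elements, and one exchange changes a coefficient by a factor of at most $\kappa m$. Let $B$ be drawn from the PMF of $\hat p$ at $a$. Every statement below has a counterpart for $q^\circ$, with $(b,\gamma,1-\pi)$ in place of $(a,\alpha,\pi)$.

Call $f$ *exchangeable for $e$* if $f\in B$, $e\notin B$, and $B-f+e$ is a base. Suppose that $f\in\mathcal E$ and $\sigma_f\le\nu\sigma_e$. Then $\sigma_e>\delta$. If $e\in\mathcal E$, this implies $a_e+\Psi_p(a)_e\ge\sigma_e/2$. So $\Pr(e\in B)/a_e\le2/\sigma_e$, which also holds for dummies. Therefore

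$$
\Pr(f\text{ is exchangeable for }e)\le\kappa m\frac{a_f}{a_e}\Pr(e\in B)\le4\kappa m\nu\pi_f.
$$

Summing over $e$ and putting $\chi\triangleq\zeta/(8m)$, we obtain

$$
\Pr\bigl(f\text{ is exchangeable for some }e\text{ with }\sigma_f\le\nu\sigma_e\bigr)\le\chi\pi_f.\tag{17}
$$

*Step 1: the entries of $\sigma$ have no large gap.* Suppose that a nonempty $L\subseteq\mathcal E$ satisfies $\sigma_f\le\nu\sigma_e$ for all $f\in L$ and all $e\notin L$, dummies included. Then (16) holds on $L$.

Let $k_p$ be the least size of the intersection of a base with $L$, and call the bases attaining it *minimal*. Put $\Delta_p\triangleq\alpha(L)-k_p$, and define $k_{q^\circ}$ and $\Delta_{q^\circ}$ likewise. A maximizer $\beta$ in (2) satisfies $k_p\le\beta(L)$ and $k_{q^\circ}\le|L|-\beta(L)$. With (16), this gives

$$
\Delta_p+\Delta_{q^\circ}\ge\zeta\,w(L)>0.\tag{18}
$$

Fix a minimal base $B_0$. Extend the independent set $(B_0\setminus L)\cup(B_0\cap B)$ to a base $B_1$ by elements of $B$. Since $B_0\setminus L$ spans the complement of $L$, all added elements lie in $L$. So $B_1$ is minimal and $B_1\cap L\subseteq B$.

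The set $(B\cap L)\setminus B_1$ has $|B\cap L|-k_p$ elements, none of them in $B_0$. By basis exchange, each is exchangeable for an element of $B_1\setminus B$, which lies outside $L$. Taking expectations and using (17), we get

$$
\Delta_p\le\chi\,\pi(L\setminus B_0).\tag{19}
$$

In particular $\Delta_p\le\chi m\le1/2$, so $B$ is minimal with probability at least $1/2$. Multiply (19) by $\Pr(B=B_0)$ and sum over the minimal bases $B_0$. This yields

$$
\Delta_p/2\le\chi\sum_{f\in L}\pi_f(1-\alpha_f)\le\chi\,w(L).
$$

The same bound holds for $\Delta_{q^\circ}$. So $\Delta_p+\Delta_{q^\circ}\le\zeta\,w(L)/2$, contradicting (18).

*Step 2: the entries of $\sigma$ occupy few scales.* By symmetry, assume $\deg p\le r$. Suppose that some entry of $\sigma$ is below $\nu^{2r+2}$. Let $H_i\triangleq\{e:\sigma_e\ge\nu^{2i}\}$, dummies included.

For each $i=0,\dots,r$, some $f\in\mathcal E$ has $\nu^{2i+2}\le\sigma_f<\nu^{2i+1}$. Otherwise $L=\{f:\sigma_f<\nu^{2i+2}\}$ would contradict Step 1.

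If $H_i$ spanned $f$, then in every base containing $f$, the element $f$ would be exchangeable for an element of $H_i$. Then (17) would give $\alpha_f\le\chi\pi_f$, contradicting (16). So the rank increases strictly along $H_0\subseteq\dots\subseteq H_{r+1}$. This is impossible in a matroid of rank at most $r$. ∎

We now prove the three items of Theorem 13.

*Item 1.* Let $\eta=\eta_t$ and $X'\triangleq\max_{j<s\le t}\omega^{s-t}x_s$. Lemma 16 and (5) give

$$
\Psi_p(X)\ge Y/\omega,\qquad\Psi_{q^\circ}(Y)\ge X',\qquad X\le\max\{X',\eta Y/m\}.
$$

Define $\pi$, $\alpha$, and $\gamma$ from $(X,Y)$ as in Proposition 6. The first inequality yields

$$
\alpha\le\frac{\omega\pi}{1+\eta\pi}\le\pi\bigl(1+\eta(1-\pi)\bigr).\tag{20}
$$

If $X_e=X'_e$, then $\gamma_e\le1-\pi_e$. Otherwise $X_e\le\eta Y_e/m$, and $\gamma_e\le1\le(1-\pi_e)(1+\eta/m)$. This proves (3).

For (4), form $\tilde X$, $\tilde Y$, $\tilde\pi$, $\tilde\alpha$, and $\tilde\gamma$ in the same way from the reciprocal messages on $\mathsf N^\circ$. They also satisfy (3) and (20). By (1), the entries of $1-\tilde\alpha=\alpha_p(1/\tilde X)$ sum to at most $r$. So (20) gives $(1-\tilde\pi)(\mathcal E)\le\omega r$, and (3) gives

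$$
\tilde\alpha(\mathcal E)+\tilde\gamma(\mathcal E)\le m+\eta\omega r+\eta\le m+3r\eta.
$$

We have $1/\tilde X\le x_t\le X$ and $1/\tilde Y\le z_t\le Y$. Item 2 of Lemma 16 and (1) therefore give

$$
\alpha(\mathcal E)+\gamma(\mathcal E)\ge2m-\tilde\alpha(\mathcal E)-\tilde\gamma(\mathcal E)\ge m-3r\eta.
$$

Proposition 6 now applies.

*Item 2.* Let $\eta\le1$ be the right-hand side of (6). Then $\eta\ge1/t$ and $\omega^t\ge\exp(\eta t/2)=\nu^{-5r}\Lambda^2$. For $j=0$, Lemma 19 shows that the term $s=t$ in (5) is at least

$$
\frac{\nu^{-5r}\Lambda^2}{mt}\cdot\frac{\nu^{2r+2}}{\mathrm e\Lambda}\ge\nu^{3-3r}\Lambda\ge\Lambda.
$$

The same holds for the reciprocals, so $(0,\eta)$ is admissible.

*Item 3.* Take $j=\lfloor t/2\rfloor$ and $t\ge2d$. By Theorem 8, $x_{j+d}/x_j\to1$ exponentially fast. The term $s=j+d$ thus makes $(j,\eta)$ admissible for an exponentially small $\eta$.

The final statement follows by making the right-hand side of (6) at most $\varepsilon/(24r^2)$. ∎

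## Appendix G: Proof of Corollary 14

The double cover has a left and a right copy of each node, and one edge for each orientation of an edge of $\mathsf N$. Each half-step on it is one parallel round on $\mathsf N$.

The objective in (2) for $\tilde{\mathsf N}$ is invariant under reversing all orientations. At a symmetric $\beta$, it is the square of the objective for $\mathsf N$. In particular, $\tilde{\mathsf N}$ satisfies Assumption 3.

As in [4, Corollary 16], the logarithm of this objective equals

$$
\inf_{u>0}\bigl[\log p(\beta u)-\langle\beta,\log u\rangle\bigr]+\inf_{u>0}\bigl[\log q^\circ((1-\beta)u)-\langle1-\beta,\log u\rangle\bigr].
$$

Both terms are infima of concave functions of $\beta$. Averaging a maximizer with its reversal therefore gives a symmetric maximizer, and $Z_{\mathrm B}(\tilde{\mathsf N})=Z_{\mathrm B}(\mathsf N)^2$. ∎
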